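# EXACT UNIFORM ACCURACY OF SURVIVAL ESTIMATORS UNDER DEPENDENT TRUNCATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In a cohort of prevalent cases, survival time may depend on time of onset. We study the survival distribution given onset, for durations up to a fixed bound. The onset density is assumed bounded above and away from zero, and the hazard bounded and Hölder of order $\beta>0$ in the onset time. A modified Nelson–Aalen estimator is shown to have a linear expansion that is uniform up to every edge of this region, correcting and extending the main theorem of Cheng, Hall and Yang (2007). For known Hölder order and radius, and locally around any model with continuous positive hazard and onset density, we find the exact asymptotic minimax error in the supremum norm. It is an explicit multiple of $(\log n/n)^{\beta/(2\beta+1)}$, and is attained by a data-driven bandwidth that changes with duration.

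KEYWORDS. Conditional distribution, dependent truncation, edge effect, exact constant, minimax risk, Nelson–Aalen estimator, optimal recovery.

AMS SUBJECT CLASSIFICATION: Primary 62N02, Secondary 62G20.

SHORT TITLE. Exact Uniform Accuracy.

## 1. INTRODUCTION

Suppose a population is surveyed at a fixed date $t$, and those who have a disease on that date are followed until death. Survival time is then left truncated by the time elapsed since onset. Classical methods (Woodroofe, 1985) take these two times to be independent, which is doubtful when treatment changes over the years.

Cheng, Hall and Yang (2007), referred to below as CHY, dropped independence and estimated the survival distribution given onset by a kernel Nelson–Aalen method with bandwidth $h$. Their main theorem expands the error as a bias of order $h^2$, plus a sum of independent variables, plus a remainder $o_p\{h^2+(nh)^{-1/2}\}$. It assumes a twice differentiable joint density, and is uniform away from the two extreme onset times. From it they deduce the uniform rate $h^2+\{\log n/(nh)\}^{1/2}$.

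We improve this theorem in two ways. First, we obtain an expansion for every order of smoothness, with an explicit remainder and with all edges included. It needs a bounded hazard and an onset density bounded above and below, but smoothness is required only of the hazard, and only in the onset time. The estimator has to be modified, because that of CHY has a bias of order $h$ which their expansion omits.

Secondly, we replace the uniform rate by the best possible constant. Near a model with continuous positive hazard and onset density, and for known smoothness parameters, one estimator has relative error asymptotically below an explicit envelope at all points simultaneously. No estimator can shrink that envelope by a fixed factor on any open set. As in CHY, durations are restricted to a fixed bounded interval.

Conditional product-limit estimators go back to Beran (1981). Dabrowska (1989) gave uniform rates, and Iglesias-Pérez and González-Manteiga (1999) a linear representation under truncation. Local polynomial fitting within risk sets is due to Li and Doss (1995). Einmahl and Mason (2000) found the exact size of the uniform stochastic error of a kernel conditional distribution estimator. Efromovich (2024) obtained sharp minimax constants for a conditional hazard under integrated squared error, and Musta and Patilea (2026) constructed sequential bands at a fixed covariate value. We know of no earlier exact minimax constant, in the supremum norm, for a conditional survival function.

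The closest results concern regression. There the exact constant was found by Korostelev (1993) and Donoho (1994), and extended to random designs by Bertin (2004) and Gaïffas (2007). We borrow from this work the optimal recovery kernel, the use of random signs in the lower bound, the location-dependent envelope and the smaller bandwidth at the edges. The new feature is that the target integrates the hazard along a life line, over which the number at risk changes. The optimal bandwidth therefore varies inside the integral. The resulting constant is in general strictly smaller than the one suggested by the regression formula.

Section 2 describes the model, section 3 the estimators and section 4 the results. Appendix I defines the terms of the expansion, and Appendices II–IV contain the proofs.

## 2. MODEL AND IDENTIFIABILITY

**2.1. Data and target.** An individual with onset time $X^*\in[0,t]$ and survival time $S^*$ is observed only if $S^*>t-X^*$. The data $(S_1,X_1),\dots,(S_n,X_n)$ are independent copies of $(S,X)$, whose law is that of $(S^*,X^*)$ given this event. As CHY showed, the hazard $\lambda(u\,|\,x)$ of $S^*$ given $X^*=x$ is identifiable only for $u\ge t-x$, where it is also the hazard of $S$ given $X=x$. Writing $F=F_{S|X}$, we have
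$$\bar F(s\,|\,x)=1-F(s\,|\,x)=e^{-L(s,x)},\qquad L(s,x)=\int_{t-x}^s\lambda(u\,|\,x)\,du .$$

Fix $s_0>0$. We estimate $F$ on the closed region
$$\mathcal T=\{(s,x):0\le x\le t,\ t-x\le s\le s_0\},$$
whose section at duration $u$ is $I_u=[\max(0,t-u),t]$. Put $r(u,x)=f_X(x)\bar F(u\,|\,x)$ on $\mathcal T$, and $r=0$ elsewhere. Define
$$N_i(u)=I(S_i\le u),\qquad R_i(u)=I(t-X_i<u\le S_i),$$
$$M_i(s)=N_i(s)-\int_0^sR_i(u)\lambda(u\,|\,X_i)\,du .$$
The $M_i$ are martingales for the filtration generated by the $N_i$ and by all the onset times. Below, $c$ and $C$ denote positive constants that may change at each appearance.

**2.2. Smoothness.** Let $\beta>0$, let $k$ be the largest integer strictly less than $\beta$, and put $\gamma=\beta-k$. Write $g\in H(\beta,D)$ on an interval if $|g^{(k)}(x)-g^{(k)}(x')|\le D|x-x'|^\gamma$ there. Given a continuous positive function $D(u)$ on $[0,s_0]$, we assume that
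$$C_0^{-1}\le f_X\le C_0\ \text{ on }[0,t],\qquad \lambda\text{ is measurable and } 0\le\lambda\le C_0\ \text{ on }\mathcal T;\tag{2.1}$$
$$\lambda(u\,|\,\cdot)\in H\{\beta,D(u)\}\ \text{ on } I_u,\quad\text{for each }u\in(0,s_0].\tag{2.2}$$
Since $\lambda=f_{SX}/r$, the conditions of CHY imply these with $\beta=2$, provided $r$ has the two bounded derivatives in $x$ that their bias formula uses. Here $f_X$ need not be continuous, nor need $\lambda$ be continuous in $u$.

**2.3. An extremal function.** Among functions $g\in H(\beta,1)$ on the real line with $g(0)=1$, there is one that minimises $\int g^2$, and it has compact support. This is a result of Leonov (1997, 1999), after the rescaling $g\mapsto c^\beta g(\cdot/c)$; see also Gaïffas (2007). Call the minimiser $\varphi$, and put
$$\nu=\int\varphi^2,\qquad \mu=\int\varphi .$$
For $\beta\le1$ it is $\varphi(v)=\max(0,1-|v|^\beta)$.

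## 3. METHODOLOGY

**3.1. An edge effect at the diagonal.** With $K_h=h^{-1}K(\cdot/h)$, the estimator of $L$ used by CHY is
$$\check L(s,x)=\sum_i\int_0^s\frac{K_h(x-X_i)\,dN_i(u)}{\sum_jR_j(u)K_h(x-X_j)} .$$
It counts deaths at durations shorter than $t-x$, among individuals whose onset is later than $x$. These deaths are not negligible.

To see this, let $X$ be uniform, $\lambda\equiv1$ and $h=n^{-1/5}$, and let their kernel be positive on $(-1,1)$. Fix $0<x<t$ and $s>t-x$. For $t-x-\frac12h<u\le s$, the denominator includes every $j$ with $X_j\ge x+\frac12h$ and $S_j\ge s$. It therefore exceeds $cn$ throughout this range, with probability tending to one. The corresponding part of $\check L$ then has compensator $L(s,x)+\frac12h$, and its martingale part has predictable variation $O_p\{(nh)^{-1}\}$. The rest of $\check L$ is nonnegative, so
$$\check L(s,x)-L(s,x)\ge\tfrac12n^{-1/5}+O_p(n^{-2/5}).$$
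Formulae (5.5) and (5.8) of CHY would make this error $O_p(n^{-2/5})$. Their Theorem 1 thus fails as stated. The offending terms disappear if integration starts at $t-x$.

**3.2. Estimators of $L$ and $F$.** Let $K$ be a kernel and $b(u)$ a nonrandom bandwidth function. Since $I_u$ is short when $u$ is small, we use $b_u=\min\{b(u),u\}$. Put
$$p(v)=(1,v,\dots,v^k)^{\rm T},\qquad e=p(0),\qquad W(v)=\tfrac34\max(0,1-v^2).$$
For given $(u,x)$ let $v_i=(X_i-x)/b_u$ and
$$G=\frac1{nb_u}\sum_iR_i(u)W(v_i)p(v_i)p(v_i)^{\rm T},\qquad m=\frac1{nb_u}\sum_iR_i(u)K(v_i)p(v_i).$$
With $\rho=e^{\rm T}Ge$, define
$$w_i(u,x)=\frac{R_i(u)}{nb_u}\Big\{\frac{K(v_i)}\rho+W(v_i)\,p(v_i)^{\rm T}G^{-1}\Big(e-\frac m\rho\Big)\Big\},\tag{3.1}$$
and take $w_i=0$ if $G$ is singular. The second term corrects the kernel weights so that, for nonsingular $G$,
$$\sum_iw_i(u,x)\,p(v_i)=e.\tag{3.2}$$
With $\tau(x)=\max(t-x,n^{-1/2})$, our estimators are
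$$\widehat L(s,x)=\sum_i\int_{\tau(x)}^sw_i(u,x)\,dN_i(u),\qquad\widehat F(s\,|\,x)=1-e^{-\widehat L(s,x)}.\tag{3.3}$$
Such integrals are over $(\tau(x),s]$, and vanish when that interval is empty.

**3.3. Choice of kernel and bandwidth.** Divide $[0,s_0]\times[0,t]$ into $\lceil\log n\rceil^2$ congruent rectangles, and let $Q$ range over the induced partition of $\mathcal T$. Let $(s_Q,x_Q)\in\mathcal T$ be the corner of the rectangle at which both coordinates are largest. Let $Q^+$ consist of the points of $\mathcal T$ within $1/\log n$ of $Q$. Its area satisfies $|Q^+|\ge c(\log n)^{-2}$.

From the first $n_0=\lfloor n/\log n\rfloor$ observations compute the occurrence and exposure rates
$$O_Q=\frac{\sum_{i\le n_0}I\{(S_i,X_i)\in Q^+\}}{n_0|Q^+|},\qquad E_Q=\frac{\sum_{i\le n_0}\int R_i(u)I\{(u,X_i)\in Q^+\}\,du}{n_0|Q^+|}.$$
Estimate $\lambda/r$ on $Q$ by $\hat\sigma^2=O_Q/E_Q^2$, or by 1 if either rate is zero. With $y_n=(\log n)/(2\beta+1)$, put
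$$\widehat J_Q=\frac1{\log n}+\int_{t-x_Q}^{s_Q}\{D(u)\hat\sigma^{2\beta}(u,x_Q)\}^{1/(\beta+1)}du,\qquad h_Q=\Big(\frac{2y_n}{n\nu\widehat J_Q}\Big)^{1/(2\beta+1)},$$
$$b_Q(u)=h_Q\{\hat\sigma^2(u,x_Q)/D(u)\}^{1/(\beta+1)}\quad\text{for }u\ge t-x_Q,\tag{3.4}$$
and $b_Q(u)=h_Q$ for smaller $u$. Also put $h_0=n^{-1/(2\beta+1)}$ and $d_n=h_0(\log n)^3$.

For $(s,x)\in Q$, let $\widehat F^*(s\,|\,x)$ be the estimator (3.3) computed from the other $n-n_0$ observations with $K=\varphi/\mu$. Take $b=b_Q$ if $d_n\le x\le t-d_n$, and $b\equiv h_0$ otherwise. This construction uses $\beta$ and $D$, but nothing else about the law of the data.

## 4. THEORETICAL PROPERTIES

We begin with the general estimator (3.3), under the following conditions:

$K$ vanishes outside $[-T,T]$ for some $T\ge1$, is Hölder continuous with exponent $\alpha\in(0,1]$, and satisfies $\int Kp=e$; (4.1)

$b$ is measurable and $C_1^{-1}h\le b(u)\le C_1h$, where $n^{-1+\delta}\le h\le n^{-\delta}$ for some $\delta>0$. (4.2)

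For $\beta=2$ these admit all the kernels and bandwidths of CHY. Appendix I defines a nonrandom function $B(s,x)$, and an average $Z(s,x)$ of $n$ independent, identically distributed variables with zero mean.

**Theorem 1.** *Assume (2.1), (2.2), (4.1) and (4.2), and let $A>0$. For all large $n$ we have $\sup_{\mathcal T}|B|\le Ch^\beta$ and, with probability at least $1-n^{-A}$,*
$$\sup_{\mathcal T}\Big|\frac{\widehat F-F}{\bar F}-B-Z\Big|\le C\Big(\frac{\log n}{nh}+h^{2\beta}+n^{-1/2}\Big),\tag{4.3}$$
$$\sup_{\mathcal T}|Z|\le C\Big(\frac{\log n}{nh}\Big)^{1/2}.\tag{4.4}$$
*The constant $C$, and the threshold for $n$, depend only on $A,t,s_0,\beta,D,K,C_0,C_1$ and $\delta$.*

The remainder in (4.3) is smaller than $h^\beta+(nh)^{-1/2}$ by a power of $n$.

Next, fix a reference model $(f_0,\lambda_0)$ that satisfies (2.2), with $f_0$ and $\lambda_0$ continuous and strictly positive on $[0,t]$ and $\mathcal T$, respectively. Let $\mathcal P(\eta)$ be the set of laws of $(S,X)$ that satisfy (2.2) and
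$$\sup_{[0,t]}|f_X-f_0|\le\eta,\qquad\sup_{\mathcal T}|\lambda-\lambda_0|\le\eta .$$
The subscript 0 on $r$ or $\bar F$ refers to the reference model. Put $\sigma_0^2=\lambda_0/r_0$ and $\psi_n=(\log n/n)^{\beta/(2\beta+1)}$, and define
$$J(s,x)=\int_{t-x}^s\{D(u)\,\sigma_0^{2\beta}(u,x)\}^{1/(\beta+1)}du,$$
$$\Gamma(s,x)=\Big\{\frac2{(2\beta+1)\nu}\Big\}^{\beta/(2\beta+1)}J(s,x)^{(\beta+1)/(2\beta+1)} .$$

**Theorem 2.** *For every such reference model and every $\epsilon>0$,*
$$\lim_{\eta\to0}\,\limsup_{n\to\infty}\,\sup_{P\in\mathcal P(\eta)}P\Big\{\frac{|\widehat F^*-F|}{\bar F}>(\Gamma+\epsilon)\,\psi_n\ \text{ at some point of }\mathcal T\Big\}=0 .$$

**Theorem 3.** *For every such reference model, every nonempty open subset $U$ of the plane contained in $\mathcal T$, and all $\eta>0$ and $0<\theta<1$,*
$$\lim_{n\to\infty}\,\inf_{\widetilde F}\,\sup_{P\in\mathcal P(\eta)}P\Big\{\frac{|\widetilde F-F|}{\bar F}\ge\theta\,\Gamma\,\psi_n\ \text{ at some point of }U\Big\}=1,$$
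*where the infimum is over all estimators.*

These theorems determine the local minimax risk. For a bounded, continuous, nondecreasing loss function $\ell$, put
$$\mathcal R_n(\eta)=\inf_{\widetilde F}\sup_{P\in\mathcal P(\eta)}E\,\ell\Big(\psi_n^{-1}\sup_{\mathcal T}|\widetilde F-F|\Big).$$
Then
$$\lim_{\eta\to0}\liminf_{n\to\infty}\mathcal R_n(\eta)=\lim_{\eta\to0}\limsup_{n\to\infty}\mathcal R_n(\eta)=\ell\Big(\max_{\mathcal T}\bar F_0\,\Gamma\Big).\tag{4.5}$$
Indeed, $\bar F\to\bar F_0$ uniformly as $\eta\to0$. Theorem 2 gives the upper bound, and Theorem 3 gives the lower bound on taking $U$ close to a maximiser of $\bar F_0\Gamma$.

The regression formula of Korostelev and Donoho, applied with Hölder radius $\int D$ and noise variance $\int\sigma_0^2$, would replace $J$ by
$$\bar J=\Big(\int_{t-x}^sD\,du\Big)^{1/(\beta+1)}\Big(\int_{t-x}^s\sigma_0^2\,du\Big)^{\beta/(\beta+1)} .$$
By Hölder's inequality, $J<\bar J$ unless $\sigma_0^2/D$ is constant along the life line. For example, if $\lambda_0\equiv1$, $D$ is constant and $z=s+x-t$, then
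$$\frac{\bar J}J=\frac\beta{\beta+1}\,\frac{z^{1/(\beta+1)}(e^z-1)^{\beta/(\beta+1)}}{e^{\beta z/(\beta+1)}-1},$$
which is unbounded in $z$.

The estimator $\widehat F^*$ need not be monotone. Replacing it by its running maximum in $s$ preserves Theorem 2, as one sees on the scale of $L$, since $L$ and $\Gamma$ are nondecreasing in $s$. We do not treat adaptation to unknown $\beta$ or $D$. Theorem 3 refers to the class (2.2), in which no smoothness in duration is imposed.

## APPENDIX I: DEFINITIONS OF $B$ AND $Z$

For $(u,x)\in\mathcal T$ with $u>n^{-1/2}$, the expectations of $G$ and $m$ are
$$\bar G=\int W(v)p(v)p(v)^{\rm T}r(u,x+b_uv)\,dv,\qquad\bar m=\int K(v)p(v)\,r(u,x+b_uv)\,dv .$$
With $\bar\rho=e^{\rm T}\bar Ge$, put
$$\kappa(v)=\frac{K(v)}{\bar\rho}+W(v)p(v)^{\rm T}\bar G^{-1}\Big(e-\frac{\bar m}{\bar\rho}\Big),\qquad\omega(u,x,z)=\frac1{b_u}\,\kappa\Big(\frac{z-x}{b_u}\Big),$$
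$$B(s,x)=\int_{\tau(x)}^s\int\omega(u,x,z)\,r(u,z)\{\lambda(u\,|\,z)-\lambda(u\,|\,x)\}\,dz\,du,$$
$$Z(s,x)=\frac1n\sum_i\int_{\tau(x)}^s\omega(u,x,X_i)\,dM_i(u).$$

We record some properties, valid for large $n$. On $\mathcal T$ we have $c\le r\le C$. Since $b_u\le|I_u|$, the interval $I_u$ contains $[x,x+\frac12b_u]$ or $[x-\frac12b_u,x]$. Hence the eigenvalues of $\bar G$ lie in $[c,C]$, and $\kappa$ is uniformly bounded and vanishes outside $[-T,T]$. The functions $Kp$ and $Wpp^{\rm T}$ are Hölder continuous with compact support, so for $x,x'\in I_u$,
$$|\omega(u,x,z)-\omega(u,x',z)|\le Cb_u^{-1}(|x-x'|/b_u)^\alpha.\tag{A.1}$$

Let $q$ be $\lambda(u\,|\,\cdot)$ minus its Taylor polynomial of degree $k$ at $x$, with $q=0$ outside $I_u$. Then $|q(z)|\le D(u)|z-x|^\beta$. By construction $\int\kappa(v)p(v)r(u,x+b_uv)\,dv=e$, and therefore
$$\int\omega r\lambda\,dz-\lambda(u\,|\,x)=\int\omega rq\,dz=O(b_u^\beta).\tag{A.2}$$
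The left side is the inner integral in $B$, so $|B|\le Ch^\beta$.

Put $\zeta_n=(nh)^{-1}+n^{-1/2}$. For $n^{-1/2}<u\le s_0$, and with integrals over this range,
$$\frac1{nb_u}\le C\zeta_n,\qquad\int\frac{du}{b_u}\le\frac Ch,\qquad\int\frac{du}{b_u^2}\le C(h^{-2}+n^{1/2}).\tag{A.3}$$
The part of $\int b_u^{-1}du$ with $u\le C_1h$ is $O(\log n)$. The summands of $Z$, including the factor $1/n$, are bounded by $C\zeta_n$, and the martingale isometry gives
$$n\operatorname{var}Z(s,x)=\int_{\tau(x)}^s\int\omega^2r\lambda\,dz\,du\le C/h.\tag{A.4}$$

Finally, suppose that $[x-Tb_u,x+Tb_u]\subseteq I_u$, and that $r(u,\cdot)=r_*+o(1)$ uniformly on this interval, for some $r_*\ge c$. Then $\bar\rho=r_*+o(1)$ and $\bar m=r_*e+o(1)$. Hence, uniformly in $v$,
$$\kappa(v)\,r(u,x+b_uv)=K(v)+o(1).\tag{A.5}$$

## APPENDIX II: PROOF OF THEOREM 1

We use Bernstein's bound
$$2\exp[-z^2/\{2(V+Hz)\}]\tag{A.6}$$
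for the probability of a deviation of absolute size at least $z$. It holds for a sum of independent centred variables bounded by $H$, with total variance at most $V$. It also holds for the supremum of a martingale with jumps bounded by $H$ and predictable variation at most $V$ (van de Geer, 1995, Lemma 2.1).

Call an event *likely* if its complement has probability $O(n^{-A-1})$. By (A.6), it is likely that polynomially many such quantities are all at most $C\{(V\log n)^{1/2}+H\log n\}$. Fix $a\ge\max(A+3,5/\alpha)$. Let $\mathcal X\ni t$ be a regular grid in $[0,t]$ with mesh between $\frac12n^{-a}$ and $n^{-a}$.

*Step 1: Exceptional durations.* Put $\epsilon_u=\{\log n/(nb_u)\}^{1/2}$, which tends to zero uniformly for $u>n^{-1/2}$. For such $u$, and $x\in\mathcal X\cap I_u$, consider the inequalities
$$\Big|\frac1{nb_u}\sum_iR_i(u)\phi(v_i)-\int\phi(v)\,r(u,x+b_uv)\,dv\Big|\le C\epsilon_u.\tag{A.7}$$
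Here $\phi$ runs over the entries of $Wpp^{\rm T}$ and $Kp$, the indicator of $[-T,T]$, and the function $b_u^{-\beta}\kappa(v)q(x+b_uv)$. All of these are uniformly bounded and vanish outside $[-T,T]$.

Let $\mathcal E$ be the set of $u\in(n^{-1/2},s_0]$ for which (A.7) fails for some $x$ and $\phi$. By (A.6), $C$ can be chosen so that $P(u\in\mathcal E)\le n^{-A-4}$ for each $u$. By Fubini's theorem, the Lebesgue measure of $\mathcal E$ satisfies $E|\mathcal E|\le s_0n^{-A-4}$. The indicator of $\mathcal E$ is predictable, so
$$E\sum_i\int_{\mathcal E}dN_i\le nC_0\,E|\mathcal E| .$$
It is therefore likely that $|\mathcal E|\le n^{-2}$ and that no $S_i$ lies in $\mathcal E$.

*Step 2: Linearisation on the grid.* Let $u\notin\mathcal E$ and $x\in\mathcal X\cap I_u$. By (A.7), $G$ and $m$ are within $C\epsilon_u$ of $\bar G$ and $\bar m$. Hence
$$|w_i(u,x)-n^{-1}R_i(u)\,\omega(u,x,X_i)|\le C\epsilon_u/(nb_u),\tag{A.8}$$
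and the left side vanishes for all but $Cnb_u$ indices. By (3.2),
$$\sum_iw_i\lambda(u\,|\,X_i)=\lambda(u\,|\,x)+\sum_iw_iq(X_i).$$
Using (A.2), (A.8) and the last choice of $\phi$ in (A.7), we obtain
$$\Big|\sum_iw_i\lambda(u\,|\,X_i)-\int\omega r\lambda\,dz\Big|\le Cb_u^\beta\epsilon_u\le C(h^{2\beta}+\epsilon_u^2).\tag{A.9}$$

For any $x$ and any interval $\mathcal I\subseteq(\tau(x),s_0]$, define
$$\Delta(\mathcal I,x)=\sum_i\int_{\mathcal I}w_i\,dN_i-\frac1n\sum_i\int_{\mathcal I}\omega(u,x,X_i)\,dM_i-\int_{\mathcal I}\int\omega r\lambda\,dz\,du .$$
On the event in Step 1, the set $\mathcal I\cap\mathcal E$ contributes at most $C|\mathcal E|/\min b_u\le C/n$, whatever the value of $x$.

For $x\in\mathcal X$, the contribution of $\mathcal I\setminus\mathcal E$ has two parts. One is the integral of the difference in (A.9), which by (A.3) is at most $C\{h^{2\beta}+\log n/(nh)\}$. The other is an increment of the martingale
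$$\sum_i\int_{\tau(x)}^sI(u\notin\mathcal E)\,\{w_i-n^{-1}R_i\,\omega(u,x,X_i)\}\,dM_i(u).$$
By (A.3) and (A.8), the bound (A.6) applies to it with
$$H=C(\log n)^{1/2}\zeta_n^{3/2},\qquad V=C\{(nh)^{-2}+n^{-3/2}\}\log n .$$
It is therefore likely that, for all $x\in\mathcal X$ and all $\mathcal I$,
$$|\Delta(\mathcal I,x)|\le C\{\log n/(nh)+h^{2\beta}+n^{-1/2}\}.\tag{A.10}$$

*Step 3: Points off the grid.* Given $x$, let $x'\ge x$ be the next grid point, so that $\tau(x')\le\tau(x)$. Since $b_u\ge1/n$, moving from $x'$ to $x$ changes $G$ and $m$ by $O(n^{2-a\alpha})=O(n^{-3})$. For $u\notin\mathcal E$ with $u>\tau(x)$, the matrix $G$ thus remains well conditioned, and each $w_i$ changes by $O(n^{-3})$. So does $\omega$, by (A.1). Each $N_i$ jumps at most once, so (A.10) extends to all $x$.

By the definitions and (A.2),
$$\widehat L-L-B-Z=\Delta\{(\tau(x),s],x\}-\int_{t-x}^{\min\{s,\tau(x)\}}\lambda(u\,|\,x)\,du .$$
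The last integral is at most $C_0n^{-1/2}$. This proves (4.3) with $\widehat L-L$ in place of $(\widehat F-F)/\bar F$.

*Step 4: The process $Z$.* We show that (4.4) is likely, and also the bound
$$|Z(s,x)-Z(s',x')|\le C(nh\log n)^{-1/2}\tag{A.11}$$
for all pairs of points of $\mathcal T$ with $|s-s'|\le(\log n)^{-2}$ and $|x-x'|\le h(\log n)^{-1/\alpha}$.

Compute $n$ times the variance of this difference by the isometry. Durations $u\le C_1h$ contribute $O(\log n)$. For larger $u$ we have $b_u\ge h/C_1$. By (A.1), and allowing for the different ranges of integration, these durations contribute at most
$$Ch^{-1}\{|s-s'|+|x-x'|+(|x-x'|/h)^{2\alpha}\}.$$
The variance is therefore $O\{(nh)^{-1}(\log n)^{-2}\}$, and this remains true if the permitted distances are doubled. By (4.2),
$$\zeta_n\log n=o\{(nh\log n)^{-1/2}\}.$$
Hence (A.4) and (A.6) give (4.4) and (A.11), with doubled distances, on an $n^{-a}$-net of $\mathcal T$ of polynomial size.

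The density of $S$ is bounded on $[0,s_0]$, so it is likely that no two $S_i$ in this interval are within $n^{-a}$ of each other. Moving a point to its neighbour in the net then adds or removes at most two jumps of $Z$, each $O(\zeta_n)$. By (A.1), all other changes are $O(1/n)$. Both bounds therefore extend to $\mathcal T$.

Finally,
$$(\widehat F-F)/\bar F=1-e^{-(\widehat L-L)}=\widehat L-L+O\{(\widehat L-L)^2\},$$
and the bounds just proved give $(\widehat L-L)^2\le C\{h^{2\beta}+\log n/(nh)+n^{-1}\}$. This establishes (4.3). ∎

## APPENDIX III: PROOF OF THEOREM 2

*Step 1: The kernel.* Let $[-T,T]$, with $T\ge1$, contain the support of $\varphi$. We need the following form of the optimal recovery inequality of Donoho (1994):
$$\int\varphi g\ge\nu\quad\text{whenever }g\in H(\beta,1)\text{ on }[-T,T]\text{ and }g(0)=1.\tag{A.12}$$
If $g$ is square integrable and lies in $H(\beta,1)$ on the whole line, this is the first-order condition for the minimality of $\varphi$ over a convex set.

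In general, by continuity we may suppose that the Hölder constant of $g$ is less than 1. Extend $g$ by keeping $g^{(k)}$ constant on each side of $[-T,T]$. Multiply it by $\chi(\cdot/R)$, where $R>T$ and $\chi$ is smooth, compactly supported and equal to 1 on $[-1,1]$. Outside $[-T,T]$ the function $g$ is a polynomial of degree at most $k$ on each side. The resulting change in $g^{(k)}$ is thus bounded by $C$, has Lipschitz constant $C/R$, and so has $\gamma$-Hölder constant $O(R^{-\gamma})$. For large $R$ the first case applies, proving (A.12).

Taking $g\equiv1$ shows that $\mu\ge\nu>0$. Taking $g=1+\xi v^j$, with $\xi$ real and $1\le j\le k$, shows that $\int v^j\varphi=0$. Hence $K=\varphi/\mu$ satisfies (4.1), with $\alpha=\min(\beta,1)$. Applying (A.12) to $1\pm\{g-g(0)\}$ gives, for all $g\in H(\beta,1)$ on $[-T,T]$,
$$\Big|\int Kg-g(0)\Big|\le1-\nu/\mu.\tag{A.13}$$

*Step 2: The pilot estimator.* It suffices to treat an arbitrary sequence of laws in $\mathcal P(\eta_n)$, where $\eta_n\to0$. Then (2.1) holds with a fixed $C_0$ for large $n$, and $r\to r_0$ uniformly on $\mathcal T$.

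The means of $O_Q$ and $E_Q$ are the averages of $\lambda r$ and $r$ over $Q^+$, and their variances are $O\{(\log n)^5/n\}$. By Chebyshev's inequality and uniform continuity, $\sup_{\mathcal T}|\hat\sigma^2-\sigma_0^2|\to0$ in probability. We condition on the first $n_0$ observations. After discarding an event of vanishing probability, we may treat this convergence as deterministic.

Uniformly in $Q$ and in $(s,x)\in Q$, we now have $\widehat J_Q=J(s,x)+o(1)$. Consequently
$$V_Q\equiv h_Q^\beta\widehat J_Q=\psi_n\{\Gamma(s,x)+o(1)\}.\tag{A.14}$$
Also $1/\log n\le\widehat J_Q\le C$, so $h_0\le h_Q\le Ch_0(\log n)^2$ for large $n$.

Each $b_Q$ satisfies (4.2) with $h=h_Q$ and fixed $C_1,\delta$. Theorem 1 and (A.11) therefore apply simultaneously to all the estimators that make up $\widehat F^*$. The right sides of (4.3) and (A.11) are $o(\psi_n)$. Replacing $n$ by $n-n_0$ affects what follows only through factors $1+o(1)$. It remains to bound $B+Z$.

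*Step 3: The range $d_n\le x\le t-d_n$.* Let $(s,x)\in Q$. Then $(\tau(x),s]\subseteq[t-x_Q,s_Q]$. On the former interval $b_u=b_Q(u)$, because $h_Q=o(d_n)$.

Durations $u<t-x+TC_1h_Q$ contribute $O(h_Q^{\beta+1})$ to $B$ and $O(1)$ to $n\operatorname{var}Z$. For all other $u$, (A.5) applies with $r_*=r_0(u,x)$. Applying (A.13) to $g(v)=\lambda(u\,|\,x+b_uv)/\{D(u)b_u^\beta\}$, we obtain
$$\Big|\int\omega rq\,dz\Big|\le\{1-\nu/\mu+o(1)\}\,D(u)b_u^\beta .$$
Since $\int K^2=\nu/\mu^2$, (A.5) also gives
$$\int\omega^2r\lambda\,dz=\{1+o(1)\}\,\frac{\nu\,\hat\sigma^2(u,x_Q)}{\mu^2b_u}.$$
By (3.4), both $D(u)b_u^\beta/h_Q^\beta$ and $h_Q\hat\sigma^2(u,x_Q)/b_u$ equal the integrand in $\widehat J_Q$. Integrating over $u$, and noting that $h_Q=o(\widehat J_Q)$, we find that
$$|B|\le\{1-\nu/\mu+o(1)\}V_Q,\tag{A.15}$$
$$\operatorname{var}Z\le\{1+o(1)\}\frac{\nu\widehat J_Q}{\mu^2nh_Q}=\{1+o(1)\}\frac{(\nu V_Q/\mu)^2}{2y_n}.$$

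We have $V_Q\ge h_0^\beta/\log n$ and $\zeta_n=O(h_0^{2\beta}+n^{-1/2})$, so $\zeta_n\log n=o(V_Q)$. Thus (A.6) gives, at each point and for large $n$,
$$P\{|Z(s,x)|>(1+\epsilon)\nu V_Q/\mu\}\le2e^{-(1+\epsilon)y_n}.$$
Cut the part of each $Q$ under consideration into boxes of the size allowed in (A.11), and choose one point from each nonempty box. In all there are at most $h_0^{-1}(\log n)^C=e^{y_n}(\log n)^C$ points. By a union bound and (A.11), with probability tending to one,
$$|Z|\le(1+\epsilon)\nu V_Q/\mu+o(\psi_n)$$
throughout this range. Adding (A.15) and using (A.14) yields $|B+Z|\le\psi_n\{(1+\epsilon)\Gamma+o(1)\}$.

*Step 4: The edges.* If $x<d_n$ or $x>t-d_n$, then $|B|\le Ch_0^\beta=o(\psi_n)$, and $\operatorname{var}Z\le Ch_0^{2\beta}$ by (A.4). As $\zeta_n\psi_n=o(h_0^{2\beta})$, (A.6) gives
$$P\{|Z(s,x)|>\epsilon\psi_n\}\le2\exp\{-c\,\epsilon^2(\log n)^{2\beta/(2\beta+1)}\}.$$
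Only $(\log n)^C$ boxes are needed to cover these two strips. By (A.11), the supremum of $|Z|$ over them is $o_p(\psi_n)$. Since $\Gamma$ is bounded and $\epsilon$ is arbitrary, the theorem follows. ∎

## APPENDIX IV: PROOF OF THEOREM 3

Choose $0<\theta_1<\theta_2<1$ with $\theta_1^{\beta/(2\beta+1)}>\theta$, and fix $(s_1,x_1)\in U$. For a small fixed $d>0$, put $\mathcal I=[x_1-3d,x_1+3d]$ and $u_1=t-x_1+3d$. We may assume that $\{s_1\}\times\mathcal I\subset U$ and $u_1<s_1$. Then $\mathcal I\subseteq I_u$ for $u\in[u_1,s_1]$.

All laws constructed below have onset density $f_0$. They share the conditional law of $S$ given $X$ and $S>s_0$, and have hazard $\lambda_0$ at durations $u\le s_0$ outside $[u_1,s_1]$.

*Step 1: Making room for perturbations.* Let $\pi(x)$ move $x$ a distance $3d$ towards $x_1$, stopping at $x_1$. For $u\in[u_1,s_1]$, define $\lambda_1(u\,|\,\cdot)$ by
$$\lambda_1^{(k)}(u\,|\,x)=\lambda_0^{(k)}\{u\,|\,\pi(x)\},$$
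where derivatives are in $x$, and those of lower order agree with the derivatives of $\lambda_0$ at $x_1$. Then $\lambda_1$ satisfies (2.2), its $k$th derivative is constant on $\mathcal I$, and $|\lambda_1-\lambda_0|\le Cd^\gamma$. Take $d$ so small that this bound is less than both $\frac12\eta$ and $\frac12\min\lambda_0$. The subscript 1 on $E$, $L$ and $r$ will refer to this model.

*Step 2: The perturbations.* Put
$$J_1=\int_{u_1}^{s_1}\{D(u)\sigma_0^{2\beta}(u,x_1)\}^{1/(\beta+1)}du .$$
Define $h$ by $n\nu J_1h^{2\beta+1}=2\theta_1y_n$, and let $b(u)=h\{\sigma_0^2(u,x_1)/D(u)\}^{1/(\beta+1)}$. Take points $z_1,\dots,z_N$ in $[x_1-d,x_1+d]$, spaced $C_2h$ apart, where $C_2$ is a large constant and $N\ge c/h$. Set
$$g_j(u,x)=D(u)\,b(u)^\beta\,\varphi\{(x-z_j)/b(u)\}\,I(u_1\le u\le s_1).$$
For large $n$, the $g_j$ are supported on disjoint strips of onset times within $\mathcal I'=[x_1-2d,x_1+2d]$. For signs $\varsigma_j=\pm1$, put $g=\sum_j\varsigma_jg_j$ and $\lambda_\varsigma=\lambda_1+g$.

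Each $g_j(u,\cdot)$ lies in $H\{\beta,D(u)\}$, and its $k$th derivative is $O(h^\gamma)$. Hence $g(u,\cdot)\in H\{\beta,D(u)\}$ if $C_2$ is large. To check (2.2) for $\lambda_\varsigma$ at two points $x,x'$, there are three cases.

- If both lie in $\mathcal I$, only $g$ contributes to the difference of $k$th derivatives.
- If neither lies in $\mathcal I'$, only $\lambda_1$ contributes.
- Otherwise one lies in $\mathcal I'$ and the other outside $\mathcal I$, so that $|\pi(x)-\pi(x')|\le|x-x'|-d$. The difference is then at most $D(u)(|x-x'|-d)^\gamma+Ch^\gamma$, which is below $D(u)|x-x'|^\gamma$ for large $n$.

Thus all $2^N$ laws belong to $\mathcal P(\eta)$ for large $n$.

Under $\lambda_\varsigma$ we have $L(s_1,z_j)=L_1(s_1,z_j)+\varsigma_jh^\beta J_1$. The ratio $h^\beta J_1/\psi_n$ does not depend on $n$, and tends to $\theta_1^{\beta/(2\beta+1)}\Gamma(s_1,x_1)$ as $d\to0$. For small $d$ it therefore exceeds $\theta\max_{x\in\mathcal I}\Gamma(s_1,x)$.

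Suppose that $|\widetilde F-F|<\theta\Gamma\psi_n\bar F$ throughout $U$. Then, for large $n$, the sign of
$$-\log\{1-\widetilde F(s_1\,|\,z_j)\}-L_1(s_1,z_j)$$
equals $\varsigma_j$ for every $j$. So it suffices to show that, when the signs are independent and uniform, the largest possible probability of recovering them all tends to zero.

*Step 3: Recovering the signs.* Write $\xi_{ij}(u)=g_j(u,X_i)/\lambda_1(u\,|\,X_i)$, which is uniformly $O(h^\beta)$. The likelihood ratio of $\lambda_\varsigma$ to $\lambda_1$ is $\prod_j\Pi_j^{\varsigma_j}$, where
$$\log\Pi_j^\pm=\sum_i\int\log(1\pm\xi_{ij})\,dM_i-\sum_i\int\{\pm\xi_{ij}-\log(1\pm\xi_{ij})\}\,R_i\,\lambda_1(u\,|\,X_i)\,du,\tag{A.16}$$
and $M_i$ is formed with $\lambda_1$. Given $\mathbf X=(X_1,\dots,X_n)$, the pairs $(\Pi_j^+,\Pi_j^-)$ depend on disjoint sets of individuals. Under $\lambda_1$ they are therefore conditionally independent, and each component has conditional mean one. The probability of recovering all the signs is at most
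$$E_1\prod_j\tfrac12\max(\Pi_j^+,\Pi_j^-)=E_1\prod_j(1-e_j)\le E_1\exp\Big(-\sum_je_j\Big),\tag{A.17}$$
where $e_j=\frac12E_1\{\min(\Pi_j^+,\Pi_j^-)\,|\,\mathbf X\}$.

Put
$$\Sigma_j=E_1\Big\{\sum_i\int\xi_{ij}^2R_i\,\lambda_1(u\,|\,X_i)\,du\ \Big|\ \mathbf X\Big\}.$$
For either sign, the martingale in (A.16) has conditional variance $\{1+o(1)\}\Sigma_j$. The expression in braces in (A.16) equals $\{\frac12+o(1)\}\xi_{ij}^2$. Jensen's inequality and the Cauchy–Schwarz inequality now give
$$e_j\ge\tfrac12\exp\big[-\{\tfrac12+o(1)\}\Sigma_j-3\Sigma_j^{1/2}\big].\tag{A.18}$$

On $[u_1,s_1]\times\mathcal I$, the ratio of $r_1/\lambda_1$ to $\sigma_0^{-2}(u,x_1)$ is uniformly close to 1 when $d$ is small. For such $d$,
$$E_1\Sigma_j=n\iint\frac{g_j^2\,r_1}{\lambda_1}\le\frac{\theta_2}{\theta_1}\,n\nu\int_{u_1}^{s_1}\frac{D(u)^2b(u)^{2\beta+1}}{\sigma_0^2(u,x_1)}\,du=\frac{\theta_2}{\theta_1}\,n\nu J_1h^{2\beta+1}=2\theta_2y_n .$$
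Moreover, $\Sigma_j$ is a sum of $n$ independent terms, each $O(h^{2\beta})$ and nonzero with probability $O(h)$. Its variance is thus $O(nh^{4\beta+1})=o(1)$, and $P(\Sigma_j>2\theta_2y_n+1)\to0$ uniformly in $j$.

By Markov's inequality, with probability tending to one at least half of the indices $j$ satisfy $\Sigma_j\le2\theta_2y_n+1$. Since $N\ge c/h=\exp[\{1-o(1)\}y_n]$, it then follows from (A.18) that
$$\sum_je_j\ge\exp[\{1-\theta_2-o(1)\}y_n]\to\infty .$$
Hence the bound (A.17) tends to zero. ∎

## REFERENCES

BERAN, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley.

BERTIN, K. (2004). Minimax exact constant in sup-norm for nonparametric regression with random design. *J. Statist. Plann. Inference* **123**, 225–242.

CHENG, M.-Y., HALL, P. AND YANG, Y.-J. (2007). Nonparametric inference under dependent truncation. *Acta Sci. Math. (Szeged)* **73**, 397–422.

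DABROWSKA, D.M. (1989). Uniform consistency of the kernel conditional Kaplan–Meier estimate. *Ann. Statist.* **17**, 1157–1167.

DONOHO, D.L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99**, 145–170.

EFROMOVICH, S. (2024). Conditional hazard rate estimation for right censored data. *Bernoulli* **30**, 2423–2449.

EINMAHL, U. AND MASON, D.M. (2000). An empirical process approach to the uniform consistency of kernel-type function estimators. *J. Theoret. Probab.* **13**, 1–37.

GAÏFFAS, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Letters* **77**, 782–794. Extended version, arXiv:math/0509634.

IGLESIAS-PÉREZ, C. AND GONZÁLEZ-MANTEIGA, W. (1999). Strong representation of a generalized product-limit estimator for truncated and censored data with some applications. *J. Nonparametr. Statist.* **10**, 213–244.

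KOROSTELEV, A.P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Teor. Veroyatnost. i Primenen.* **38**, 875–882.

LEONOV, S.L. (1997). On the solution of an optimal recovery problem and its applications in nonparametric regression. *Math. Methods Statist.* **6**, 476–490.

LEONOV, S.L. (1999). Remarks on extremal problems in nonparametric curve estimation. *Statist. Probab. Letters* **43**, 169–178.

LI, G. AND DOSS, H. (1995). An approach to nonparametric regression for life history data using local linear fitting. *Ann. Statist.* **23**, 787–823.

MUSTA, E. AND PATILEA, V. (2026). Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477.

VAN DE GEER, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23**, 1779–1801.

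WOODROOFE, M. (1985). Estimating a distribution function with truncated data. *Ann. Statist.* **13**, 163–177.
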